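# On the time needed by memoryless gradient algorithms for global optimization on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider algorithms on the torus $T^d$ in which the law of each step is a fixed but arbitrary function of the current gradient. Suppose that the steps have densities, or that the gradient is observed with bounded unbiased noise. We prove that the smallest possible error after $N$ steps, in the worst case over smooth 1-Lipschitz functions and initial points, is of order $\ln\ln N/\ln N$. Gradient descent with Gaussian noise attains this order.

## 1 Introduction

Let $F$ be a smooth function on $T^d=R^d/Z^d$ with $\min F=0$, and suppose that only its gradient $f=\nabla F$ can be observed. Veretennikov and Zhizhina (2004) studied the algorithm

$$X_{n+1}=X_n-af(X_n)+\sqrt{a\delta}\,W_n, \tag{1}$$

where the $W_n$ are independent standard Gaussian vectors. They sketched a proof that it concentrates near the global minima as $a,\delta\to0$ with $\delta\ge C/|\ln a|$, and conjectured a relaxation time $\exp(C/\delta)$. Accuracy $\varepsilon$ requires $\delta$ to be at most of order $\varepsilon$, so this time is exponential in $1/\varepsilon$.

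We ask whether any algorithm of the same kind is essentially faster. Call a *memoryless rule* a Markov chain

$$X_{n+1}=X_n+Z_n,\qquad Z_n\sim Q(f(X_n),\,\cdot\,), \tag{2}$$

where $Q$ is any Borel probability kernel from $R^d$ to $T^d$. Besides (1), this class contains Lévy flights, uniform restarts, random step sizes, clipped, normalized or rotated gradients, and noise whose intensity depends on the gradient.

The answer is negative for smooth 1-Lipschitz functions, provided that the steps have densities or the gradient is noisy. Every rule that reliably reaches accuracy $\varepsilon$ needs $\exp(c\,\varepsilon^{-1}|\ln\varepsilon|)$ steps in the worst case, and (1) matches this up to the constant in the exponent. We also obtain stretched exponential bounds when the Hessian is bounded. These hold for all rules if the gradient is noisy, and for (1) with arbitrary i.i.d. noise and $a\le1$ if it is exact.

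These bounds do not come from a lack of information, as those of Nemirovsky and Yudin (1983) do. An algorithm with memory can compare the nodes of an $\varepsilon$-grid by Monte Carlo integration of $f$ along segments, using $O(\varepsilon^{-d-2}|\ln\varepsilon|)$ observations.

Exponential time scales are known for particular dynamics: see Freidlin and Wentzell (1998), Holley *et al.* (1989) and, for non-reversible diffusions with a Gibbs invariant measure, Lee and Seo (2020). Upper bounds for (1) with a Lipschitz gradient are in Raginsky *et al.* (2017). We know of no earlier exponential lower bound for the whole class (2). Among the proposed accelerations, Pavlyukevich (2007) uses heavy-tailed jumps, and Christie *et al.* (2023) a drift depending on time and position. Engquist *et al.* (2022) and Kontoyiannis and Meyn (2026) use the values of $F$. Closest in spirit to our result are the bound of Hellman and Cover (1970) for tests with finite memory and the polynomial memory–query tradeoffs of Marsden *et al.* (2022) for convex problems.

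## 2 The idea

The invariant measure of (2) cannot be computed from $F$, so we go in the opposite direction and construct $F$ from an invariant measure.

On the circle, a derivative oscillating rapidly between $+1$ and $-1$ with local mean $g(x)$ acts as a random choice between two step laws. The stationarity equation is then linear in the densities $u_+,u_-$ with which these laws are used, and it commutes with translations. Hence translates of a single-well solution can be added with any positive weights. The sum is exactly stationary for a new landscape, whose slope is $g=(u_+-u_-)/(u_++u_-)$.

In the new landscape, the barrier between two wells lies where their tails cross. Giving one well more weight moves the crossing point and makes that well deeper. But a successful algorithm can keep substantial mass in two wells only if their depths agree up to $O(\varepsilon)$. So the crossing point hardly moves, which means that the tails fall by a constant factor over each distance $O(\varepsilon)$. Comparing a narrow well with a wide plateau improves this factor to $O(\varepsilon)$. A chain with such thin tails cannot find a distant, deeper well quickly.

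The linearity used here is the classical convexity of occupation measures of controlled chains (Manne, 1960). Imitating a random choice by oscillations is the chattering principle of control theory (Warga, 1972).

## 3 The setting of the problem

### 3.1 Assumptions

$(A_1)$ $F\in C^2(T^d)$, $\min F=0$ and $|f|\le1$.

$(A_2)$ $\|\nabla^2F\|\le1$.

$(A_3)$ For every $v$, the first coordinate of a step with law $Q(v,\cdot)$ has no atoms.

The last assumption holds whenever the steps have densities.

In (2) the gradient is *exact*. We call it *noisy* if $f(X_n)$ is replaced by a vector $\hat f_n$ with $|\hat f_n|\le1$, whose conditional law given the past depends only on $X_n$ and has mean $f(X_n)$.

Put $F_\varepsilon=\{F\ge\varepsilon\}$ and $\gamma=10^{-5}$. A rule *succeeds in $N$ steps* on a class of functions if

$$\mathbf P_x(X_N\in F_\varepsilon)\le\gamma \tag{3}$$

for all $F$ in the class, all $x\in T^d$ and, in the noisy case, all observation laws as above. By the Markov property, (3) then holds at all later times. The kernel $Q$ may depend on $\varepsilon$ and $N$.

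### 3.2 Main results

**Theorem 1** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let a memoryless rule succeed in $N$ steps on the class $(A_1)$. Suppose that either the gradient is exact and $(A_3)$ holds, or the gradient is noisy. Then*

$$N\ge\exp\left(c\,\varepsilon^{-1}|\ln\varepsilon|\right).$$

**Theorem 2** *Let $\delta=\varepsilon/((d+2)|\ln\varepsilon|)$ and $a=\exp(-C_0/\delta)$, where $C_0$ is large enough and $\varepsilon$ small enough, depending only on $d$. Under $(A_1)$, the algorithm (1), with exact or noisy gradient, satisfies $\mathbf P_x(X_n\in F_\varepsilon)\le\varepsilon$ for all $x$ and all $n\ge a^{-2}$.*

By Markov's inequality and the bound $F\le\sqrt d$, it follows that in either setting of Theorem 1, for large $N$,

$$c\,\frac{\ln\ln N}{\ln N}\ \le\ \inf_Q\ \sup\ \mathbf E_xF(X_N)\ \le\ C(d)\,\frac{\ln\ln N}{\ln N}.$$

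The supremum is over $F$ satisfying $(A_1)$, over $x$ and, in the noisy case, over observation laws.

**Theorem 3** *Let $\varepsilon$ be small enough, and let a memoryless rule succeed in $N$ steps on the smaller class $(A_1)$–$(A_2)$.*

*(i) If the gradient is noisy, then $N\ge\exp(\varepsilon^{-1/4})$.*

*(ii) If the gradient is exact and $Z_n=-af(X_n)+\xi_n$, where $0<a\le1$ and the $\xi_n$ are i.i.d. with any law, then $N\ge\exp(c\,\varepsilon^{-1/6})$.*

We do not claim that the exponents in Theorem 3 are sharp. The case of a general rule with exact gradient under $(A_2)$ remains open. Cooling schedules, momentum and rules that depend on the position itself lie outside the class (2).

## 4 Proofs

Below, $\varepsilon$ is small, and $C,c$ are positive constants that may change from line to line. They are absolute, except in Section 4.4, where they depend on $d$.

### 4.1 Reduction to two step laws

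Identify $T^1$ with $(-1/2,1/2]$, and let $Q_+,Q_-$ be probability measures on it. For a Borel function $g:T^1\to[-1,1]$, the *$g$-chain* $(Y_n)$ makes from $x$ a step of law $Q_\pm$ with probability $(1\pm g(x))/2$. Call $g$ *admissible* if $\int g=0$ and its Lipschitz constant is at most $\varepsilon^{-3}$. In that case let $G$ be its primitive with minimum zero.

**Proposition** *Suppose that for every admissible $g$ and every initial law with a density,*

$$\mathbf P(G(Y_N)\ge2\varepsilon)\le\gamma. \tag{H}$$

*Then $N\ge\exp(c\,\varepsilon^{-1}|\ln\varepsilon|)$.*

We first deduce Theorems 1 and 3(i). All our test functions depend only on $x_1$, so the first coordinate of $X_n$ is a Markov chain.

**1. Noisy gradient.** Let $Q_\pm$ be the first marginal of $Q(\pm e_1,\cdot)$. For smooth admissible $g$, take $F=G(x_1)$, and let the observation be $\pm e_1$ with probability $(1\pm g(x_1))/2$. Then (3) gives (H). General admissible $g$ follow by mollification, since uniform convergence of $g$ implies convergence of the law of $Y_N$ in variation.

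For Theorem 3(i), put $\varepsilon_1=\varepsilon^{1/4}$ and let $g$ be admissible for $\varepsilon_1$. Use $F=\varepsilon_1^3G$ and the observations $\pm\varepsilon_1^3e_1$, with the corresponding $Q_\pm$. Then $(A_2)$ holds, and we obtain (H) with $\varepsilon_1$ in place of $\varepsilon$.

**2. Exact gradient.** Let $Q_\pm$ again be the first marginal of $Q(\pm e_1,\cdot)$. Fix $g$ and the initial density. Cut $T^1$ into an even number $j$ of equal cells, and let $g_j$ be the average of $g$ on each cell. Give the cells independent random signs with means $g_j$, and call the resulting function $\sigma$. By Kolmogorov's inequality, as $j\to\infty$ the primitive of $\sigma$ converges to that of $g$ uniformly, in probability.

Change some signs to make the mean zero, and then mollify on a scale $o(1/j)$. This gives a smooth function $\tilde\sigma$ with $|\tilde\sigma|\le1$ and mean zero. It equals $\sigma$ outside a set $E$ whose measure tends to zero in probability. Its primitive $\tilde G$ with minimum zero satisfies $(A_1)$ and converges to $G$ uniformly, in probability.

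However a chain chooses between $Q_+$ and $Q_-$, the law of its first $N$ steps is at most $2^N$ times that of the random walk with step law $(Q_++Q_-)/2$. The positions of this walk have densities, and by $(A_3)$ their differences have no atoms. Hence the probability of visiting $E$, or of visiting some cell twice, tends to zero.

Until it visits $E$, the algorithm run on $\tilde G(x_1)$ is the $\sigma$-chain. Until it repeats a cell, the $\sigma$-chain averaged over $\sigma$ is the $g_j$-chain. Finally, $g_j\to g$ uniformly. Averaging (3) over $\sigma$ and letting $j\to\infty$ gives (H). $\diamond$

### 4.2 Proof of the Proposition

Put $\eta=5\varepsilon/\gamma$ and $k=\lceil\varepsilon^{-3/2}\rceil$. We may assume that $1\le N\le e^k$.

**1. Superposition.** Call a pair of finite measures $(\mu_+,\mu_-)$ *balanced* if

$$\mu_+*Q_++\mu_-*Q_-=\mu_++\mu_-.$$

Write $\mu=\mu_++\mu_-$ and $m_\pm=\mu_\pm(T^1)$. Balance is preserved by sums, by convolution with a nonnegative function, and by adding a nonnegative multiple of Lebesgue measure to either component.

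Suppose that a balanced pair has densities $u_\pm$ with $u=u_++u_->0$. Then $u$ is invariant for the $g$-chain with $g=(u_+-u_-)/u$. If this $g$ is admissible, (H) gives

$$\int_{\{G\ge2\varepsilon\}}u\le\gamma\int u. \tag{4}$$

Conversely, every $g$ *produces* a balanced pair of total mass one. Start the $g$-chain from the uniform law, let $\bar\nu_n$ be the average of the laws of $Y_0,\dots,Y_{n-1}$, and take a weak limit point of $\frac12(1\pm g)\bar\nu_n$. All these laws have densities. So if $g$ is admissible, (H) and the Markov property give $\mu(G>2\varepsilon)\le\gamma$.

**2. The drift dominates the fluctuations.** Put

$$\omega(y)=\min\{y^2/\eta,|y|\},\qquad B=\sum_\pm\int\omega\,dQ_\pm,\qquad b_\pm=\int y\,Q_\pm(dy),\qquad b=\max|b_\pm|.$$

We have $B>0$, since a chain that never moves violates (H). For a periodic $C^1$ function $U$, let $R_U(x,y)=U(x+y)-U(x)-U'(x)y$. Every balanced pair satisfies

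$$\sum_\pm b_\pm\int U'd\mu_\pm+\sum_\pm\iint R_U(x,y)\,Q_\pm(dy)\mu_\pm(dx)=0. \tag{5}$$

Let $V_t$ be the even periodic function with $V_t(0)=0$ and $V_t'(x)=\min\{x/t,\,1,\,(1/2-x)/t\}$ on $[0,1/2]$. Take the pair produced by $g=V_\varepsilon'/2$. It has $m_\pm\ge1/4$. Since $V_\varepsilon(x)\ge|x|-\varepsilon$, it also has $\mu(|x|>\gamma\eta)\le\gamma$.

For $V=V_\eta$ we have $|R_V(x,y)|\le2\omega(y)$ everywhere. If $|x|\le\gamma\eta$, then $|V'(x)|\le\gamma$ and $R_V(x,y)\ge\omega(y)/4$. Indeed, $R_V=\omega(y)/2$ for $|y|\le\eta/2$, while for larger $|y|$,

$$R_V(x,y)\ge V(y)-2\gamma\eta-\gamma|y|\ge(1/2-10\gamma)\,\omega(y).$$

Thus for $U=V$ the first sum in (5) is at least $-2\gamma b$, and the second is at least $[\frac14(\frac14-\gamma)-2\gamma]B\ge B/20$. So $B\le40\gamma b$.

Next take $U=\sin(2\pi x)/2\pi$, for which $|R_U|\le\pi\omega$. Then (5) gives

$$|m_+b_++m_-b_-|\le3\gamma b+\pi B\le130\gamma b.$$

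Therefore $b_+$ and $b_-$ have opposite signs, $\min|b_\pm|\ge b/4$, and

$$B\le\tfrac1{100}\min|b_\pm|. \tag{6}$$

Exchanging the names of $Q_+$ and $Q_-$ if necessary, assume $b_+<0<b_-$. After such an exchange $G$ is a primitive of $-g$, which makes no difference below.

**3. A single well.** From now on, $(\mu_+,\mu_-)$ is a pair produced by $g=\operatorname{sgn}x$. Then $\lambda_+=\mu_+$ and the reflection $\lambda_-$ of $\mu_-$ are supported on $[0,1/2]$. We regard them as measures on the line. For $z\ge0$ put

$$\Lambda_\pm(z)=\lambda_\pm[z,\infty),\qquad M_\pm(z)=\sup_{y\ge z}\lambda_\pm[y,y+\eta],$$

and let $\Lambda=\Lambda_++\Lambda_-$ and $M=M_++M_-$. These functions are nonincreasing, and $\Lambda_\pm\le M_\pm/\eta$. We claim that

$$M_\pm(z)\le2\lambda_\pm[z,z+4\eta]. \tag{7}$$

By symmetry we treat the sign $+$. It suffices to show that for $z+4\eta\le z'\le1/2$,

$$\mu_+[z'-\eta,z']\le\mu_+[z,z+2\eta]+\tfrac12M_+(z). \tag{8}$$

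Let $J=[z,z']$. Define a concave function $\Theta$ on the line, vanishing at $z$ and $z'$, by its derivative: $\Theta'=1$ up to $z+\eta$, $\Theta'=0$ on $[z+2\eta,z'-2\eta]$, $\Theta'=-1$ from $z'-\eta$ on, and $\Theta'$ is linear in between. Let $\Psi$ be the periodic function equal to $\Theta$ on $J$ and to zero on the rest of the circle. Then $\Psi\ge\Theta$ and $0\le\Psi\le3\eta/2$. Consider

$$K(y)=\int_J\big(\Psi(x)+\Theta'(x)y-\Psi(x+y)\big)\,\mu_+(dx).$$

If $|y|\le\eta$, the integrand is at most $y^2/2\eta$, and it is nonpositive unless $x$ is within $3\eta$ of an end of $J$. If $|y|>\eta$, the term $\Theta'(x)y$ contributes at most $4M_+(z)|y|$. The difference $\Psi(x)-\Psi(x+y)$ is nonpositive unless $x$ is within $2\eta+|y|$ of an end, so it contributes at most $12M_+(z)|y|$. In both cases $K(y)\le16M_+(z)\omega(y)$.

Now integrate $\Psi$ against the balance equation. The increments of $\Psi$ from points where $\Psi=0$ are nonnegative, and such points carry all of $\mu_-$. Hence

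$$b_+\int_J\Theta'\,d\mu_+\le\int K\,dQ_+\le16M_+(z)B.$$

Since $b_+<0$, this and (6) give (8).

The measure $\mu$ is also concentrated near zero. Indeed, $b_\pm V'\le0$ on the support of $\mu_\pm$, so (5) and (6) give $\mu(\eta\le|x|\le1/2-\eta)\le1/50$. By (7) with $z=1/4$, the set $\{|x|\ge1/2-\eta\}$ has mass at most $2/50$. In particular,

$$\mu(|x|\le\eta)\ge1/2. \tag{9}$$

**4. The tail bounds the running time.** For an interval $J$, let

$$\chi_J(x)=\min\{1,\operatorname{dist}(x,J^c)/\eta\}^k,$$

so that $|\chi_J'|\le k\eta^{-1}\chi_J^{1-1/k}$. All balanced pairs used below have the form

$$u_\pm=\sum_ic_i\,\chi_{J_i}*\mu_\pm+s_\pm,\qquad c_i,s_\pm\ge0,\qquad \sum_ic_i\le C/\eta,\qquad u\ge\frac{\eta}{8N}.$$

For such a pair, Hölder's inequality and $N\le e^k$ give

$$|u_\pm'|\le k\eta^{-1}(C/\eta)^{1/k}u^{1-1/k}\le Ck\eta^{-1}u.$$

So $g=(u_+-u_-)/u$ has Lipschitz constant at most $Ck/\eta\le\varepsilon^{-3}$.

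Take $u_\pm=\chi*\mu_\pm+1/(100N)$, where $\chi$ is $\chi_{[-2\eta,2\eta]}$ normalized to have integral one. There is an admissible $\tilde g$ that equals $g$ on $[-1/9,1/9]$ and has $\tilde G\ge1/10$ there. To construct it, continue the primitive over the remaining arc, of length $7/9$, by a V-shaped well with slopes $\pm1$. The bottom of this well lies at least $5/18$ below all values on $[-1/9,1/9]$. Then round off the corners.

Start the $\tilde g$-chain from the density $u/\int u$. By (H), it leaves $[-1/9,1/9]$ by time $N$ with probability at least $1-\gamma$. Until it does so, it coincides with the stationary $g$-chain. Hence $1-\gamma\le(N+1)\big(\Lambda(1/10)+1/(50N)\big)$, and

$$\Lambda(1/10)\ge\frac1{4N}. \tag{10}$$

It remains to bound $\Lambda(1/10)$ from above.

**5. Two groups of wells.** Let $0<r\le1/25$ and $w=1/4-r$. Put

$$\rho_0=\chi_{[-w,w]},\qquad \rho_1=\rho_0+\eta^{-1}\big(\chi_{[-w,-w+6\eta]}+\chi_{[w-6\eta,w]}\big).$$

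Thus $\rho_0$ is a plateau, and $\rho_1$ has in addition a spike of mass between 4 and 6 at each end. Let $(\rho,\tilde\rho)$ be either $(52\rho_1,\rho_1)$ or $(2\rho_1,\rho_0)$. Then $\rho\ge2\tilde\rho$ and $\int(\rho+\tilde\rho)\le700$. Consider the balanced pair

$$u_\pm(x)=(\rho*\mu_\pm)(x)+(\tilde\rho*\mu_\pm)(x-\tfrac12)+s_\pm .$$

The value $u(x)$ is at least the $\mu$-measure of the circle with two opposite arcs of length $2r+2\eta$ removed. That set contains an interval of length $4\eta$ in each of $[0,1/10]$ and $[-1/10,0]$. So (7) and (10) give $u\ge M(1/10)/2\ge\eta/(8N)$, as required in step 4.

The integral $\int g=1-2\int u_-/u$ is continuous in $(s_+,s_-)$. It is positive at $(2100,0)$ and, symmetrically, negative at $(0,2100)$. Choose $s_\pm\le2100$ with $s_+s_-=0$ such that $\int g=0$. Then $g$ is admissible and $\int u\le2800$, so (4) gives

$$\int_{\{G\ge2\varepsilon\}}u\le0.03. \tag{11}$$

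The two groups are separated by the arcs $\{w+z\}$ and $\{1/2+w+z\}$, where $0<z<2r$. Put

$$\alpha_\pm(z)=\int\rho(w+z-y)\,\lambda_\pm(dy),\qquad \beta_\pm(z)=\int\tilde\rho(w+z-y)\,\lambda_\pm(dy).$$

Since $[z,z+2w]\subset(0,1/2)$, each group contributes only one sign on each arc:

$$\begin{aligned}
u_+&=\alpha_+(z)+s_+,& u_-&=\beta_-(2r-z)+s_-&&\text{at } w+z,\\
u_+&=\beta_+(z)+s_+,& u_-&=\alpha_-(2r-z)+s_-&&\text{at } \tfrac12+w+z.
\end{aligned}$$

*Claim.* Suppose that $G\le D$ at the four ends of these arcs, and that $0<h:=5D\le r$. Then there are $z_1,z_2\in(0,2r)$ with $z_1\le r+h$ and $z_2\ge r-h$ such that

$$\alpha_+(z_1)+\alpha_-(2r-z_2)\le\beta_+(z_2)+\beta_-(2r-z_1). \tag{12}$$

To prove it, let $p_1(z)$ and $p_2(z)$ be the values of $u_+/u=(1+g)/2$ on the two arcs. The integral of $g$ over either arc is at most $D$ in absolute value, so $|\int p_i-r|\le D/2$. From $\alpha_\pm\ge2\beta_\pm$ and $s_+s_-=0$ we get $p_1(1-p_2)\ge2p_2(1-p_1)$. Hence $p_1\ge p_2$, and for $i=1,2$,

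$$|p_i-1(p_i>\tfrac12)|\le2p_i(1-p_i)\le2p_1(1-p_2)\le4(p_1-p_2).$$

Integrating, we see that the measure of $\{p_i>1/2\}$ differs from $r$ by at most $4D+D/2<h$. So there is $z_1\le r+h$ with $p_1(z_1)\le1/2$, and there is $z_2\ge r-h$ with $p_2(z_2)>1/2$. Write these two inequalities in terms of $u_\pm$ and add them. The constants $s_\pm$ cancel, and (12) follows.

We shall combine (12) with the following consequence of (7):

$$\frac{M_\pm(z+\eta)}{2\eta}\le\int\rho_1(w+z-y)\,\lambda_\pm(dy)\le\frac{13M_\pm(z)}{\eta}. \tag{13}$$

**6. Exponential decay.** Take $(\rho,\tilde\rho)=(52\rho_1,\rho_1)$. By (9), each spike gives $u$ a mass of at least 2 within distance $7\eta$ of the corresponding end. By (11), there is a point with $G<2\varepsilon$ within this distance. So $G\le8\eta$ at all four ends, and the claim applies with $h=40\eta$. From (12) and (13),

$$M(r+41\eta)\le\tfrac12M(r-40\eta),\qquad40\eta\le r\le1/25.$$

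Thus $M(z+t)\le2^{1-t/(81\eta)}M(z)$ whenever $z,t\ge0$ and $z+t\le1/25$.

Now use $\Lambda(z)\le\sum_{0\le j\le1/\eta}M(z+j\eta)$ for $z\le1/50$. The terms with $z+j\eta>1/25$ contribute at most $C\eta^{-1}e^{-c/\eta}M(z)$, and the others form a geometric series. We obtain

$$\Lambda(z)\le CM(z)\le Ce^{-cz/\eta}\quad(0\le z\le1/50),\qquad\text{and hence}\qquad\int|x|\,\mu(dx)\le C\eta. \tag{14}$$

**7. The logarithmic factor.** Take $(\rho,\tilde\rho)=(2\rho_1,\rho_0)$ and $1/100\le r\le1/50$. As before, $G(\pm w)\le8\eta$. We show that $G\le C\eta$ also on the plateau $P=[1/2-w,1/2+w]$, which has no spikes.

Let $\bar u_\pm=m_\pm+s_\pm$. By (14),

$$\int_P|u_\pm-\bar u_\pm|\le\int(|x|+2\eta)\,\mu(dx)+C\Lambda(2r)\le C\eta.$$

Let $\bar g=(\bar u_+-\bar u_-)/(\bar u_++\bar u_-)$. Since $\bar u_++\bar u_-\ge1$, we have $|g-\bar g|\le2\sum_\pm|u_\pm-\bar u_\pm|$. Therefore $G$ is within $C\eta$ of an affine function on $P$.

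Each of the two outer quarters of $P$ has $u$-mass at least $0.1-C\eta$. By (11), each contains a point where $0\le G<2\varepsilon$. These two points are at distance at least $w$, so $G\le C\eta$ on all of $P$.

The claim now applies with $h=C\eta$. Here $\beta_\pm\le\Lambda_\pm$, so (12)–(14) give

$$M(r+h+\eta)\le\eta\,\Lambda(r-h)\le C\eta\,M(r-h).$$

This inequality can be iterated $c/\eta$ times as $r$ runs through $[1/100,1/50]$. Hence $\Lambda(1/10)\le\eta^{-1}(C\eta)^{c/\eta}$. Comparison with (10) proves the Proposition, and with it Theorems 1 and 3(i). $\diamond$

### 4.3 Proof of Theorem 3(ii)

We again work in the first coordinate, with $\xi_n\in(-1/2,1/2]$. In this section $\eta=\varepsilon^{1/6}$, $\lambda=c_1\eta^2$ with a small absolute constant $c_1$, and $m=\lceil|\ln\eta|/(a\lambda)\rceil$.

**1. Quiet blocks.** Apply (3) to $F=\eta^{7/2}(1-\cos2\pi x)$ at times $N$ and $N+j$, where $j\le m$. Outside $F_\varepsilon$ we have $|x|\le\eta^{5/4}$, and the total drift during $m$ steps is at most $C\eta^{3/2}|\ln\eta|$. So, with probability at least $4/5$, the sum of $j$ noise terms is within $\eta/4$ of zero modulo 1.

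By Ottaviani's inequality, with probability at least $3/4$ all the first $m$ partial sums are within $\eta/2$ of zero modulo 1, and hence also on the line. Call such a block of $m$ steps *quiet*.

Let $Y_{n+1}=(1-a\lambda)Y_n+\xi_n$ on the line. Summation by parts shows that during a quiet block $|Y|$ exceeds its initial value by at most $\eta$. If that value is at most 1, then $|Y|\le2\eta$ at the end of the block. For $Y_0=0$, let $\tau_r$ be the first time that $|Y_n|>r$, and put $e(r)=\mathbf E\tau_r$.

**2. A narrow deep well and a wide shallow one.** For $1/20\le r\le1/10$, let

$$F=\lambda x^2/2\quad\text{for }|x|\le r+\eta,\qquad F=\lambda+\lambda(|x|-\tfrac12)^2/2\quad\text{for }|x|\ge r+2\eta.$$

Join the two parts by a smooth partition of unity. For small $c_1$, this function satisfies $(A_1)$–$(A_2)$, and $S=\{F<\varepsilon\}\subset[-\eta,\eta]$.

In either quadratic zone, the displacement of $X_n$ from the centre obeys the recursion for $Y_n$. So from within $2\eta$ of $1/2$, the mean time to reach $S$ is at least $e(1/5)$. By (3), this time has a geometric tail and mean at most $2N$ from every point. Hence $e(1/5)\le2N$.

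Suppose that $\mathbf P(|Y_{\tau_r}|>r+4\eta)\ge1/2$. Divide the trajectory into cycles that start in $S$. The first part of a cycle lasts for a fresh copy of $\tau_r$, and the second part lasts until the next visit to $S$.

With probability at least $3/8$, the first part ends at distance at least $r+3\eta$ from zero and is followed by a quiet block. This brings $X$ within $2\eta$ of $1/2$. So the first part has mean length $e(r)$, and the second has conditional mean length at least $\frac38e(1/5)\ge\frac38e(r)$.

By the strong law for martingale differences, the long-run fraction of time spent outside $S$ is at least $3/11$. By Fatou's lemma, this contradicts (3) at large times. Therefore $\mathbf P(|Y_{\tau_r}|\le r+4\eta)>1/2$.

**3. Growth of the exit time.** It follows that, with probability at least $3/8$, the sequence $|Y|$ returns to $[0,2\eta]$ after $\tau_r$ without exceeding $r+5\eta$. It then needs at least a fresh copy of $\tau_r$ to exceed that level. So $e(r+5\eta)\ge\frac{11}8e(r)$ for all $r\in[1/20,1/10]$. Hence $2N\ge e(1/5)\ge\exp(c/\eta)$. $\diamond$

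### 4.4 Proof of Theorem 2

As in Veretennikov and Zhizhina (2004), we compare (1) with the diffusion $dZ_t=-f(Z_t)\,dt+\sqrt\delta\,dW_t$. No bound on $\nabla f$ is available, so we estimate the discretization error through the heat kernel, as in Bencheikh and Jourdain (2022).

**1. Short times.** Let $H_t$ be convolution with the Gaussian law of covariance $\delta tI$, and let $\|\cdot\|$ denote the variation norm and its operator norm. For $j=0,1,2$,

$$\|\nabla^jH_t\|\le C(\delta t)^{-j/2},\qquad\|\nabla^j(H_{t+h}-H_t)\|\le C(\delta t)^{-j/2}(h/t)^{1/4}.$$

Let $\pi_t$ and $\nu_n$ be the laws of $Z_t$ and $X_n$, with $\pi_0=\nu_0$. Then

$$\pi_t=H_t\nu_0+\int_0^t\operatorname{div}H_{t-s}(f\pi_s)\,ds.$$

For $s,h\le\delta$, this formula and the bounds above give $\|\pi_{s+h}-\pi_s\|\le C(h/s)^{1/4}$. So for $t=na\le\delta$, replacing the integral by its left Riemann sum of mesh $a$ makes an error of at most

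$$C\int_0^t(\delta(t-s))^{-1/2}\Big[\Big(\frac a{t-s}\Big)^{1/4}+\Big(\frac as\Big)^{1/4}\Big]ds\le C(a/\delta)^{1/4}.$$

Let $\nu_i'$ be the law of $X_i-a\hat f_i$. Then $\nu_n=H_{na}\nu_0+\sum_{i<n}H_{(n-i)a}(\nu_i'-\nu_i)$. Taylor's formula for the Gaussian kernel and the unbiasedness of $\hat f_i$ give

$$\Big\|\nu_n-H_{na}\nu_0-a\sum_{i<n}\operatorname{div}H_{(n-i)a}(f\nu_i)\Big\|\le C\,\frac a\delta\,(1+\ln n).$$

Subtracting the two expansions, we find that $\Delta=\max_{na\le c_2\delta}\|\nu_n-\pi_{na}\|$ satisfies $\Delta\le C(a/\delta)^{1/4}+C\sqrt{c_2}\,\Delta$. For a small constant $c_2$, this gives $\Delta\le C(a/\delta)^{1/4}$. The errors over successive blocks add up. So the error after $n_1=\lceil1/a\rceil$ steps is at most $C\delta^{-1}(a/\delta)^{1/4}$, for every initial law.

**2. Long times.** For $1\le t\le2$, the heat kernel on $T^d$ is at least $e^{-C/\delta}$. Girsanov's formula and the Cauchy–Schwarz inequality then give $\mathbf P_x(Z_t\in A)\ge e^{-C/\delta}|A|^2$. Hence

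$$\mathbf P_x(Z_t\in A)+\mathbf P_y(Z_t\notin A)\ge\kappa:=e^{-C/\delta}$$

for all $x,y$ and $A$. The diffusion therefore contracts the variation distance by the factor $1-\kappa$ in time $n_1a$.

Its invariant law is proportional to $e^{-2F/\delta}$. Since $F\le\varepsilon/2$ on a ball of radius $\varepsilon/2$, this law gives $F_\varepsilon$ mass at most $C\varepsilon^{-d}e^{-\varepsilon/\delta}$. Consequently,

$$\mathbf P_x(X_n\in F_\varepsilon)\le C\varepsilon^{-d}e^{-\varepsilon/\delta}+2(1-\kappa)^{\lfloor n/n_1\rfloor}+C\kappa^{-1}\delta^{-1}(a/\delta)^{1/4}.$$

With the stated parameters, the first term is $C\varepsilon^2$. For large $C_0$ and $n\ge a^{-2}$, each of the other two is at most $e^{-1/\delta}$. $\diamond$
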